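\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{{\mathbb R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\title{\bf Nonlinear Observer Matching by Inverse Optimality:\\
An $\ell_1$ Criterion for Convex Moving Horizon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every stable linear observer is a Moving Horizon Estimator (MHE) for some positive-definite quadratic cost. Observers built to cope with outliers or noise are often nonlinear, and we ask which of them one convex cost can match for all horizons. Stability is no longer enough. Consider a linear plant and an observer with stable linearization whose injection is a linear term plus finitely many saturations. We prove that a real-valued, convex, positive-definite cost matches it with an exact arrival cost if and only if a matrix of $\ell_1$ norms of impulse responses has spectral radius below one. The estimator can then be written as a linear program. If the observer update is injective, the condition remains necessary with no assumption on the arrival cost. For observable single-output plants the criterion extends, up to its boundary case, to every odd Lipschitz injection. Finally, we drop convexity. Under Lipschitz assumptions, an observer of a nonlinear plant is a discounted MHE with an exact, norm-like arrival cost if and only if it is incrementally exponentially stable.
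\end{abstract}

\section{Introduction}\label{sec:intro}

Moving Horizon Estimation (MHE) reconstructs the state of a system by minimizing a cost over a window of measurements. It accepts constraints on states and noises~\cite{Rao2003}, and nonquadratic convex costs make it robust to outliers while keeping it tractable~\cite{Aravkin2017}. Two design tasks remain difficult. The stage cost determines the behavior of the estimator only indirectly, and the arrival cost, which summarizes the discarded data, is rarely known in closed form outside the linear-quadratic case.

Inverse optimality addresses both tasks: one designs a recursive law first and then looks for a cost that it minimizes. Kalman~\cite{Kalman1964} characterized the single-input gains that are optimal for quadratic costs without cross terms by a robustness property of the loop. Cross terms remove this restriction~\cite{Kreindler1972}. Di Cairano and Bemporad~\cite{DiCairano2010} used matching to tune predictive controllers. The starting point of the present work is the paper by Zanon and Bemporad~\cite{Zanon2020}, who match every stabilizing linear controller by a positive-definite cost and, by duality, every stable linear observer by an MHE.

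Many useful observers are nonlinear even when the plant is linear. The innovation is saturated to reject outliers~\cite{Masreliez1977,Alessandri2018}, or passed through a dead zone to attenuate noise~\cite{Cocetti2019}. Such recursions are the usual inexpensive alternative to convex MHE. It is therefore natural to ask when the two coincide exactly, so that constraints can be added to a tuned observer without otherwise changing it.

We are not aware of an earlier answer. The estimators in~\cite{Sui2010,Gharbi2023} inherit stability from an observer that is built into the prediction model or the prior. In~\cite{Galimberti2026} the direction is reversed, and a contracting observer is trained to imitate an optimal estimator locally. A single parametric convex program can represent any continuous map~\cite{Baes2008}, so any obstruction must come from using one stage cost at all times. On the control side, the resulting restrictions and their dependence on discounting were studied in~\cite{Mitra1999}, and nonquadratic convex costs with closed-form solutions were constructed in~\cite{Hassibi2025}.

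Our main result, Theorem~\ref{thm:main}, treats injections made of a linear term and saturations, with stable linearization. Convex matching with an exact arrival cost is possible if and only if an $\ell_1$ small-gain condition holds. This is the condition of Khammash and Pearson~\cite{Khammash1993} for robustness against time-varying perturbations. An equivalence between optimality and robustness, in Kalman's sense, thus returns for nonlinear observers, although cross terms are allowed. If the observer update is injective, the condition is necessary for all real-valued, convex, positive-definite costs, whatever arrival costs they generate. The key step is a rigidity lemma: matching the estimates alone forces part of the arrival cost to be independent of the data.

Section~\ref{sec:formulation} states the problem. Section~\ref{sec:convex} solves it for saturated observers and gives a criterion for odd single-output injections. Section~\ref{sec:nonlinear} turns to nonlinear plants and nonconvex costs, and Section~\ref{sec:constraints} adds constraints. Examples follow in Section~\ref{sec:examples} and open questions in Section~\ref{sec:conclusions}.

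\section{Problem Formulation}\label{sec:formulation}

We start from the plant
\begin{equation}\label{eq:plant}
x_+=Ax+w,\qquad y=Cx+v,
\end{equation}
with state $x\in\rr^{n_x}$, output $y\in\rr^{n_y}$ and noises $w$, $v$. We are given an observer
\begin{equation}\label{eq:observer}
\hat x_+=F(\hat x,y):=A\hat x+L(y-C\hat x),
\end{equation}
where the injection $L$ is globally Lipschitz and $L(0)=0$. We write $\nu=y-C\hat x$ for the innovation, $|\cdot|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. The observer is called \emph{injective} if $F(\cdot,y)$ is injective for every $y$.

For a prior estimate $\hat x_0$ and data $y_0,\dots,y_{N-1}$, the unconstrained estimator minimizes
\begin{equation}\label{eq:mhe}
J_N(x_0,\dots,x_N):=\eta^N V(x_0-\hat x_0)+\sum_{k=0}^{N-1}\eta^{N-1-k}\,\ell(x_{k+1}-Ax_k,\;y_k-Cx_k).
\end{equation}
The weight $\eta>0$ is fixed. The classical formulation has $\eta=1$, and $\eta<1$ gives discounted MHE~\cite{Schiller2023}. The \emph{arrival cost} $W_N(x)$ is the infimum of $J_N$ subject to $x_N=x$.

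We call $(V,\ell)$ a \emph{convex cost} if both functions are real-valued, convex and positive definite, i.e., zero at the origin and positive elsewhere. Such functions grow at least linearly, so the infima are attained. We assume no smoothness, no symmetry and no separability in $w$ and $v$.

\begin{Problem}[Convex observer matching]\label{prob:match}
Given $A$, $C$, $L$ and $\eta$, find a convex cost that \emph{matches} the observer: for all $N$, $\hat x_0$ and $y_0,\dots,y_{N-1}$, the unique minimizer of $W_N$ is the state $\hat x_N$ of~\eqref{eq:observer}.
\end{Problem}

The arrival cost is \emph{exact} if, in addition, $W_N$ always equals $V(\cdot-\hat x_N)$ up to a constant. By dynamic programming, matching with an exact arrival cost is equivalent to the existence of a function $c$ such that
\begin{equation}\label{eq:riccati}
\min_e\ \eta V(e)+\ell(\xi-Ae,\,\nu-Ce)=V(\xi-L(\nu))+c(\nu)\qquad\text{for all }\xi,\nu .
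\end{equation}
Here $e=x-\hat x$ and $\xi=x_+-A\hat x$. For quadratic costs, \eqref{eq:riccati} is the filtering Riccati equation. For $\eta=1$ it can be solved for every stable linear observer~\cite{Zanon2020}. A single saturation changes this conclusion.

\begin{Example}[Saturated Scalar Observer]\label{ex:scalar}
Let $A=0.9$, $C=1$, $\eta=1$ and $L(\nu)=l\sat(\nu)$, where $\sat$ is the projection onto $[-1,1]$. For $0<l<0.9$ the observer is injective and is a contraction with rate $0.9$. Theorem~\ref{thm:main} will show that, in this range, Problem~\ref{prob:match} is solvable exactly when $l<0.1$.
\end{Example}

\section{Solution to the Convex Matching Problem}\label{sec:convex}

We begin with a necessary condition that holds for every Lipschitz injection. It describes the Lagrange multipliers of~\eqref{eq:mhe} as they propagate backward in time.

\begin{Lemma}\label{lem:multipliers}
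Let a convex cost match the observer. Assume that the arrival cost is exact or that the observer is injective. Then there are a set $\Lambda\subseteq\rr^{n_x}$ containing $0$ and a real-valued, convex, positive-definite function $c$ such that, for every $\lambda\in\Lambda$,
\begin{enumerate}
\item[(i)] the function $\psi_\lambda(\nu):=c(\nu)-\lambda^\top L(\nu)$ is convex;
\item[(ii)] $\eta^{-1}(A^\top\lambda+C^\top\mu)\in\Lambda$ for all $\nu$ and all $\mu\in\partial\psi_\lambda(\nu)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $\hat x_0=0$. Each finite sequence of innovations $p=(\nu_0,\dots,\nu_{N-1})$ is produced by exactly one data sequence. Let $U_p(e):=W_N(\hat x_N+e)-W_N(\hat x_N)$ for these data. By matching, $U_p$ is real-valued, convex and positive definite, and $U_\emptyset=V$. Writing $p\nu$ for $p$ followed by $\nu$, dynamic programming gives
\begin{equation}\label{eq:dp}
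T_p(\xi,\nu):=\min_e\ \eta U_p(e)+\ell(\xi-Ae,\nu-Ce)=U_{p\nu}(\xi-L(\nu))+c_p(\nu),
\end{equation}
where $c_p(\nu)=\min_\xi T_p(\xi,\nu)$. The function $T_p$ is convex, and $c:=c_\emptyset$ is convex and positive definite.

Let $U_p^*$ be the conjugate of $U_p$, and let $X_p(\lambda):=\partial U_p^*(\lambda)$ be the set of minimizers of $U_p(e)-\lambda^\top e$. We use the following facts from~\cite[Theorems 23.4, 24.4, 25.1, 25.5]{Rockafellar1970}. The map $X_p$ has a closed graph and is nonempty on the interior of the domain of $U_p^*$. If $X_p(\lambda)$ is a singleton, then $\lambda$ lies in this interior and $U_p^*$ is differentiable at $\lambda$. The gradient is continuous on the set of such points.

For a pair $(\lambda,\mu)$ put $\lambda':=\eta^{-1}(A^\top\lambda+C^\top\mu)$. In the variables $e$, $w=\xi-Ae$, $v=\nu-Ce$, the objective of~\eqref{eq:dp} minus $\lambda^\top\xi+\mu^\top\nu$ is the sum of $\eta(U_p(e)-\lambda'^\top e)$ and $\ell(w,v)-\lambda^\top w-\mu^\top v$. Hence
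\begin{equation}\label{eq:kkt}
\begin{gathered}
(\lambda,\mu)\in\partial T_p(\xi,\nu)\ \text{ and }e\text{ attains the minimum in~\eqref{eq:dp}}\\
\iff\quad (\lambda,\mu)\in\partial\ell(w,v)\ \text{ and }\ e\in X_p(\lambda').
\end{gathered}
\end{equation}
By~\eqref{eq:dp}, either side implies $\xi-L(\nu)\in X_{p\nu}(\lambda)$.

\emph{Step 1: the set $\Lambda$.}
If the arrival cost is exact, then $U_p=V$ for all $p$, and we take $\Lambda:=\{\lambda\,|\,X_\emptyset(\lambda)\ne\emptyset\}$. Otherwise, call $\lambda$ \emph{rigid} if all the sets $X_p(\lambda)$ equal the same singleton. The origin is rigid. Let $\Lambda$ be the set of endpoints of Lipschitz paths of rigid points that start at the origin. Along such a path, the functions $t\mapsto U_p^*(\lambda(t))$ are Lipschitz, vanish at $t=0$, and have the same derivative almost everywhere. In both cases, therefore, every $\lambda\in\Lambda$ has $X_p(\lambda)\neq\emptyset$, and $U_p^*(\lambda)$ does not depend on $p$.

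\emph{Step 2: convexity.}
For $\lambda\in\Lambda$, equation~\eqref{eq:dp} yields
\[
\min_\xi\ T_\emptyset(\xi,\nu)-\lambda^\top\xi=\psi_\lambda(\nu)-U_\nu^*(\lambda).
\]
The left side is convex in $\nu$ and the last term is constant, which proves (i). Let $\mu\in\partial\psi_\lambda(\nu)$ and let $\xi$ attain this minimum. Then $(\lambda,\mu)\in\partial T_\emptyset(\xi,\nu)$, and~\eqref{eq:kkt} provides $e$, $w$, $v$ with
\begin{equation}\label{eq:witness}
(\lambda,\mu)\in\partial\ell(w,v),\qquad e\in X_\emptyset(\lambda').
\end{equation}
This proves (ii) when the arrival cost is exact. From now on the observer is injective and $\Lambda$ is defined by paths.

\emph{Step 3: uniqueness.}
Take any $p$ and any $\tilde e\in X_p(\lambda')$. Keep $w$, $v$ from~\eqref{eq:witness} and set $\tilde\nu:=C\tilde e+v$. By~\eqref{eq:kkt}, read from right to left, $A\tilde e+w-L(\tilde\nu)$ belongs to $X_{p\tilde\nu}(\lambda)$. Likewise, $Ae+w-L(Ce+v)$ belongs to $X_\nu(\lambda)$. These two points coincide because $\lambda$ is rigid. This means $F(-\tilde e,v)=F(-e,v)$, so $\tilde e=e$. We have shown that
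\begin{equation}\label{eq:unique}
X_p(\lambda')\subseteq X_\emptyset(\lambda')=\{e\}\qquad\text{for all }p.
\end{equation}

\emph{Step 4: existence.}
Let $\lambda(t)$, $t\in[0,1]$, be a Lipschitz path of rigid points from $0$ to $\lambda$. It lies in $\Lambda$. Define
\[
\nu(t):=\arg\min_z\ \psi_{\lambda(t)}(z)+\tfrac12|z|^2-t(\nu+\mu)^\top z,\qquad \mu(t):=t(\nu+\mu)-\nu(t).
\]
Then $\mu(t)\in\partial\psi_{\lambda(t)}(\nu(t))$, $\mu(0)=0$ and $\mu(1)=\mu$. The objectives at $t$ and $s$ are $1$-strongly convex. Since $L$ is Lipschitz, their difference has Lipschitz constant $O(|t-s|)$, so their minimizers are $O(|t-s|)$ apart. Thus $\lambda'(t):=\eta^{-1}(A^\top\lambda(t)+C^\top\mu(t))$ is a Lipschitz path from $0$ to $\lambda'$.

By~\eqref{eq:unique}, $X_p(\lambda'(t))\subseteq X_\emptyset(\lambda'(t))=\{e(t)\}$, and $e(t)=\nabla V^*(\lambda'(t))$ is continuous. Fix $p$ and consider the set of $t$ for which $X_p(\lambda'(t))$ is nonempty. It contains $0$. It is closed, because $X_p$ has a closed graph. It is open in $[0,1]$, because a singleton occurs only in the interior of the domain of $U_p^*$. Hence it equals $[0,1]$. Every $\lambda'(t)$ is therefore rigid, and $\lambda'\in\Lambda$.
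\end{proof}

The two conclusions work against each other. By (i), a large $\Lambda$ forces $c$ to bend wherever $L$ does. By (ii), a steep $c$ forces $\Lambda$ to be large. To quantify this, we introduce the support function and the width of $\Lambda$, and the recession function of $c$:
\[
\sigma(d):=\sup_{\lambda\in\Lambda}\lambda^\top d,\qquad \omega(d):=\sigma(d)+\sigma(-d),\qquad c^\infty(z):=\lim_{t\to\infty}\frac{c(tz)}{t}.
\]
All three take values in $[0,\infty]$, and $c^\infty(z)>0$ for $z\neq0$.

\begin{Lemma}\label{lem:width}
In the setting of Lemma~\ref{lem:multipliers}, $\eta\sigma(d)\ge c^\infty(Cd)$ for all $d$, and $\eta\sigma(d)\ge\sigma(Ad)$ if $Cd=0$. If $L(\nu)=K\nu+o(|\nu|)$ as $|\nu|\to\infty$ and $M:=A-KC$, then
\begin{equation}\label{eq:width}
\omega(d)\ge\sum_{k=0}^\infty\eta^{-k-1}\left(c^\infty(CM^kd)+c^\infty(-CM^kd)\right).
\end{equation}
\end{Lemma}

\begin{proof}
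Let $\lambda\in\Lambda$, $t>0$ and $\mu\in\partial\psi_\lambda(tCd)$. Convexity and $\psi_\lambda(0)=0$ give $\mu^\top Cd\ge\psi_\lambda(tCd)/t$. By Lemma~\ref{lem:multipliers}(ii),
\[
\eta\sigma(d)\ge\lambda^\top Ad+\psi_\lambda(tCd)/t .
\]
The first claim follows with $\lambda=0$ and $t\to\infty$, and the second by taking the supremum over $\lambda$. If $L$ is asymptotically linear, we let $t\to\infty$ and then take the supremum, which gives $\eta\sigma(d)\ge\sigma(Md)+c^\infty(Cd)$. Add the same inequality for $-d$, iterate, and use $\omega\ge0$.
\end{proof}

For sufficiency we use an exact penalty. Let $V$ be a norm and $c$ positive definite, and suppose that
\begin{equation}\label{eq:penalty}
\ell(w,v)=V(w-L(v))+c(v),\qquad \ell(w+Ad,v+Cd)\le\ell(w,v)+\eta V(d)\quad\text{for all }w,v,d.
\end{equation}
Then $\ell$ is positive definite and~\eqref{eq:riccati} holds, with the minimum at $e=0$. The task is to make such an $\ell$ convex. The next lemma supplies the norm.

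\begin{Lemma}\label{lem:norm}
Let $\rho(M)<\eta$ and let $q$ be a polyhedral seminorm. There is $\kappa>0$ such that, for every $\varepsilon>0$, some polyhedral norm $V$ satisfies
\[
V(Md)+q(d)+\varepsilon\|d\|_1\le\eta V(d),\qquad
V(d)\le\sum_{k=0}^\infty\eta^{-k-1}q(M^kd)+\kappa\varepsilon\|d\|_1 .
\]
\end{Lemma}

\begin{proof}
Put $q_\varepsilon:=q+2\varepsilon\|\cdot\|_1$ and choose $n\geq1$ with $\eta^{-n}q_\varepsilon(M^nd)\le\varepsilon\|d\|_1$ for all $d$. The norm $V(d):=\sum_{k=0}^{n-1}\eta^{-k-1}q_\varepsilon(M^kd)$ obeys $\eta V(d)-V(Md)=q_\varepsilon(d)-\eta^{-n}q_\varepsilon(M^nd)$, which gives the first inequality. The second holds with $\kappa=2\sum_{k\ge0}\eta^{-k-1}\|M^k\|_1$.
\end{proof}

\subsubsection*{Observers with Saturations and Dead Zones}

Consider the injection
\begin{equation}\label{eq:sat}
L(\nu)=K\nu+B\sat(E\nu),
\end{equation}
where $\sat$ acts componentwise, $B$ has columns $B_1,\dots,B_m$ and $E$ has rows $E_1,\dots,E_m$. After merging or deleting terms we have $E_i\ne0$ and $E_i\ne\pm E_j$ for $i\ne j$, and we assume this throughout. The class contains dead zones and, for a single output, every odd continuous piecewise affine injection.

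The error dynamics have matrix $M:=A-KC$ when all channels saturate, and $M-BEC$ when none does. The observer is injective whenever $M-B\Theta EC$ is nonsingular for all diagonal $\Theta$ with entries in $[0,1]$. Define the $m\times m$ matrix
\begin{equation}\label{eq:G}
G_{ij}:=\sum_{k=0}^\infty\eta^{-k-1}\,|E_iCM^kB_j|\in[0,\infty].
\end{equation}

\begin{Theorem}\label{thm:main}
Let $L$ be given by~\eqref{eq:sat}, with $\rho(M-BEC)<\eta$. The following are equivalent:
\begin{enumerate}
\item[(a)] $G$ is finite and $\rho(G)<1$;
\item[(b)] a piecewise affine convex cost matches the observer with an exact arrival cost;
\item[(c)] a convex cost matches the observer with an exact arrival cost.
\end{enumerate}
If the observer is injective, they are also equivalent to:
\begin{enumerate}
\item[(d)] a convex cost matches the observer.
\end{enumerate}
\end{Theorem}

\begin{proof}
Clearly (b) implies (c), and (c) implies (d).

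\emph{(a) implies (b).}
The system $(M/\eta,B,EC)$ is stabilizable and detectable because $\rho(M-BEC)<\eta$. Its impulse response is summable because $G$ is finite. Hence $\rho(M)<\eta$.

The vector $\tau^\top:=\mathbf 1^\top(I-G)^{-1}$ is positive and satisfies $\tau^\top G=\tau^\top-\mathbf 1^\top$. Apply Lemma~\ref{lem:norm} to $q(d)=\sum_i\tau_i|E_iCd|$, with $\varepsilon$ so small that $V(B_j)\le\tau_j$ for all $j$. Choose $\alpha>0$ with $\alpha\|Cd\|_1\le\varepsilon\|d\|_1$ for all $d$, and set
\begin{equation}\label{eq:lp}
\ell(w,v):=\min_{s\in[-1,1]^m}\ V(w-Kv-Bs)+\sum_{i=1}^m\tau_i|E_iv-s_i|+\alpha\|v\|_1 .
\end{equation}
This function is convex and piecewise affine. Moving $s_i$ to $\sat(E_iv)$, over a distance $\delta$, lowers the sum by $\tau_i\delta$ and raises the first term by at most $V(B_i)\delta\le\tau_i\delta$. So $s=\sat(Ev)$ is optimal, and $\ell$ has the form in~\eqref{eq:penalty} with
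\[
c(v)=\sum_i\tau_i(|E_iv|-1)_++\alpha\|v\|_1,\qquad (a)_+:=\max(a,0).
\]
For fixed $s$, replacing $(w,v)$ by $(w+Ad,v+Cd)$ raises the objective of~\eqref{eq:lp} by at most $V(Md)+q(d)+\alpha\|Cd\|_1\le\eta V(d)$. This is the inequality in~\eqref{eq:penalty}.

\emph{(c), or (d) with injectivity, implies (a).}
Take $\Lambda$ and $c$ from Lemma~\ref{lem:multipliers}. Since $\sat(s)=s-(s-1)_++(-s-1)_+$, the function
\[
c(\nu)-\sum_i\Big((-\lambda^\top B_i)\,(E_i\nu-1)_++(\lambda^\top B_i)\,(-E_i\nu-1)_+\Big)
\]
differs from $\psi_\lambda$ by a linear term. It is therefore convex for each $\lambda\in\Lambda$.

The $2m$ hyperplanes $E_i\nu=\pm1$ are distinct. Restrict $c$ to a line, with direction $z$, that crosses them at $2m$ distinct points. Where the line crosses $E_i\nu=\pm1$, the slope of $c$ jumps by at least $\mp\lambda^\top B_i\,|E_iz|$ for every $\lambda\in\Lambda$, hence by at least $\sigma(\mp B_i)|E_iz|$. So the numbers $\sigma(\pm B_i)$ are finite, and
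\begin{equation}\label{eq:c0}
c_0(\nu):=c(\nu)-\sum_i\Big(\sigma(-B_i)(E_i\nu-1)_++\sigma(B_i)(-E_i\nu-1)_+\Big)
\end{equation}
has nonnegative slope jumps at the crossings. It is convex between them, so it is convex on the line. Such lines are dense among all lines and $c_0$ is continuous, so $c_0$ is convex.

Near the origin $c_0=c$. By convexity $c_0$ is positive definite and grows at least linearly, so $c_0^\infty(z)\ge\frac\alpha2\|Ez\|_1$ for some $\alpha>0$. With $\tau_i:=\omega(B_i)+\alpha\in(0,\infty)$, equation~\eqref{eq:c0} gives
\[
c^\infty(z)+c^\infty(-z)\ge\sum_i\tau_i|E_iz| .
\]
Inserting this in~\eqref{eq:width} with $d=B_j$, we obtain $\sum_i\tau_iG_{ij}\le\omega(B_j)<\tau_j$ for every $j$. Thus $G$ is finite and is a strict contraction in the norm $\sum_i\tau_i|z_i|$, which proves (a).
\end{proof}

\begin{Remark}
Let $\eta=1$ and $\rho(M)<1$. By~\cite{Khammash1993}, $\rho(G)<1$ holds exactly when the loop around $EC(zI-M)^{-1}B$ stays $\ell_\infty$-stable after each saturation is replaced by an arbitrary causal time-varying operator of $\ell_\infty$ gain at most one. The observers in Theorem~\ref{thm:main}(c) thus tolerate delays, dropouts and even sign changes in their nonlinear channels. Rescaling a saturation level at fixed slope changes $G$ by a diagonal similarity, so it does not affect $\rho(G)$.
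\end{Remark}

The cost~\eqref{eq:lp} grows only linearly. Costs that grow faster, such as strongly convex ones, cannot do the same job.

\begin{Proposition}\label{prop:superlinear}
In the setting of Lemma~\ref{lem:multipliers}, let $(A,C)$ be observable and let $V$ and $\ell$ grow superlinearly. Then $L$ is linear.
\end{Proposition}

\begin{proof}
The function $c(\nu)=\min_{e,w}\eta V(e)+\ell(w,\nu-Ce)$ is superlinear, and so is each $\psi_\lambda$. Hence every $\mu\in\rr^{n_y}$ is a subgradient of $\psi_\lambda$ at some point. Lemma~\ref{lem:multipliers}(ii) and observability give $\Lambda=\rr^{n_x}$. Then $c/t\pm\lambda^\top L$ is convex for all $\lambda$ and all $t>0$. Letting $t\to\infty$ shows that $\lambda^\top L$ is affine.
\end{proof}

\subsubsection*{General Single-Output Observers}

With one output, no piecewise affine structure is needed. Let $L:\rr\to\rr^{n_x}$ be odd. If $L'$ agrees almost everywhere with a function of bounded variation, we identify it with its right-continuous version and define
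\[
K:=L'(\infty),\qquad M:=A-KC,\qquad \gamma:=\sum_{k=0}^\infty\eta^{-k-1}\Var_{(0,\infty)}\big(CM^kL'\big).
\]

\begin{Theorem}\label{thm:siso}
Let $n_y=1$, let $(A,C)$ be observable and let $L$ be odd and Lipschitz.
\begin{enumerate}
\item[(i)] If $L'$ has bounded variation, $\rho(A-L'(0)C)<\eta$ and $\gamma<1$, then a convex cost matches the observer with an exact arrival cost.
\item[(ii)] Let a convex cost match the observer, and let the arrival cost be exact or the observer injective. Then $L'$ has bounded variation and $\gamma\le1$. If $L$ is linear near the origin, then $\gamma<1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $b:=L'(0)-K$. Then $|CM^kb|\le\Var_{(0,\infty)}(CM^kL')$ and $\rho(M-bC)<\eta$, so $\rho(M)<\eta$ as in the proof of Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:norm} to $q(d)=|Cd|$. Let $R(\nu)$ be the variation of $L'$ on $(\nu,\infty)$, measured in the norm $V$. Then $R(0)\le\gamma+O(\varepsilon)$, and we choose $\varepsilon$ so that $R(0)<1$.

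Let $c$ be the even function with $c(0)=0$ and $c'(\nu)=1-R(\nu)>0$ for $\nu>0$. For $\lambda$ in the dual unit ball of $V$, put $\varphi_\lambda(\nu):=c(\nu)-\lambda^\top(L(\nu)-K\nu)$. Its derivative is nondecreasing on $(0,\infty)$ and tends to $1$. Moreover $\varphi_\lambda(-\nu)=\varphi_{-\lambda}(\nu)$, and the derivative jumps by $2(1-R(0))>0$ at the origin. So $\varphi_\lambda$ is convex and $1$-Lipschitz. Therefore
\[
\ell(w,v):=V(w-L(v))+c(v)=\max_\lambda\ \lambda^\top(w-Kv)+\varphi_\lambda(v)
\]
is convex. The shift $(Ad,Cd)$ raises it by at most $V(Md)+|Cd|\le\eta V(d)$, and~\eqref{eq:penalty} holds.

(ii) Take $\Lambda$ and $c$ from Lemma~\ref{lem:multipliers}. Let $\tilde c(\nu):=c(\nu)+c(-\nu)$, whose slope at infinity is $\tau:=c^\infty(1)+c^\infty(-1)\in(0,\infty]$. Since $L$ is odd,
\[
\tilde c(\nu)-(\lambda-\tilde\lambda)^\top L(\nu)=\psi_\lambda(\nu)+\psi_{\tilde\lambda}(-\nu)
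\]
is convex for all $\lambda,\tilde\lambda\in\Lambda$. At points $0<\nu_1<\dots<\nu_n$ where $L$ and $\tilde c$ are differentiable, we thus have $\omega(L'(\nu_{i+1})-L'(\nu_i))\le\tilde c'(\nu_{i+1})-\tilde c'(\nu_i)$. Summing gives
\begin{equation}\label{eq:var}
\sum_{i=1}^{n-1}\omega\big(L'(\nu_{i+1})-L'(\nu_i)\big)\le\tilde c'(\nu_n)-\tilde c'(\nu_1).
\end{equation}
For $d\neq0$, let $k$ be the first index with $CA^kd\neq0$. Lemma~\ref{lem:width} gives $\omega(d)\ge\eta^{-k-1}\tau|CA^kd|>0$.

If $\tau=\infty$, then $\omega(d)=\infty$ for all $d\ne0$. By~\eqref{eq:var}, $L$ is linear and $\gamma=0$. If $\tau<\infty$, the right side of~\eqref{eq:var} is at most $\tau$. Being lower semicontinuous and positive on the unit sphere, $\omega$ dominates a multiple of $|\cdot|$, so $L'$ has bounded variation. Now~\eqref{eq:width} applies and reads $\omega(d)\ge\tau\sum_k\eta^{-k-1}|CM^kd|$. Refining the partition in~\eqref{eq:var} yields $\tau\gamma\le\tau$. If $L$ is linear near the origin, we can keep $\nu_1$ fixed inside the linear zone, and then $\tau\gamma\le\tau-\tilde c'(\nu_1)<\tau$.
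\end{proof}

\section{Nonlinear Plants and Nonconvex Costs}\label{sec:nonlinear}

We now show that the restriction found above is due to convexity. Consider the plant $x_+=f(x)+w$, $y=h(x)+v$, and an observer $\hat x_+=F(\hat x,y)$ with $F(x,h(x))=f(x)$. Assume that $h$ is Lipschitz and that $F$ is Lipschitz in $y$, uniformly in $\hat x$. In~\eqref{eq:mhe} we allow general real-valued costs $V(x_0,\hat x_0)$ and $\ell(x_k,x_{k+1},y_k)$. Matching with an exact arrival cost then means that $V(\cdot,\hat x)$ has the unique minimizer $\hat x$ and
\begin{equation}\label{eq:riccati_nl}
\inf_x\ \eta V(x,\hat x)+\ell(x,x_+,y)=V(x_+,F(\hat x,y))+c(\hat x,y)
\end{equation}
for some function $c$.

We call $V$ \emph{norm-like} if $V(x,x)=0$, $V(x,\hat x)\ge a|x-\hat x|$ for some $a>0$, and $V$ is Lipschitz in $\hat x$, uniformly in $x$. The observer has \emph{incremental rate} $r>0$ if there is $\kappa$ such that any two of its solutions, driven by the same arbitrary data, satisfy $|\hat x_N-\hat x'_N|\le\kappa r^N|\hat x_0-\hat x_0'|$. Incremental exponential stability means that this holds for some $r<1$.

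\begin{Theorem}\label{thm:nonlinear}
If the observer has incremental rate $r<\eta$, then it is matched with an exact norm-like arrival cost by a stage cost that lies between two positive multiples of $|w|+|v|$. Conversely, if any stage cost matches it with an exact norm-like arrival cost, then it has incremental rate $\eta$. In particular, such a match exists for some $\eta<1$ if and only if the observer is incrementally exponentially stable.
\end{Theorem}

\begin{proof}
As in converse Lyapunov theorems for incremental stability~\cite{Tran2016}, let $V(\hat x_0,\hat x_0')$ be the supremum of $r^{-N}|\hat x_N-\hat x_N'|$ over all $N\ge0$ and all data. This is a metric with $|x-x'|\le V(x,x')\le\kappa|x-x'|$, so it is norm-like. Each map $F(\cdot,y)$ is $r$-Lipschitz for $V$. Set
\begin{equation}\label{eq:penalty_nl}
\ell(x,x_+,y):=V(x_+,F(x,y))+c(x,y),
\end{equation}
with $c(x,y)=\alpha|y-h(x)|$ and $\alpha>0$ so small that $\alpha\operatorname{Lip}(h)\le\eta-r$. Then
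\begin{equation}\label{eq:lip_nl}
\ell(\hat x,x_+,y)\le\ell(x,x_+,y)+\eta V(x,\hat x),
\end{equation}
so~\eqref{eq:riccati_nl} holds with the minimum at $x=\hat x$. The bounds on $\ell$ follow from $x_+-F(x,y)=w+O(|v|)$.

For the converse we use a deterministic version of the projective-metric argument for filter stability~\cite{Atar1997}. Let $\delta(\hat x,\hat x')$ be the supremum minus the infimum over $x$ of $V(x,\hat x)-V(x,\hat x')$. Evaluating at $x=\hat x$ and $x=\hat x'$ gives $\delta\ge2a|\hat x-\hat x'|$. The Lipschitz property gives an upper bound of the same form. If $V(\cdot,\hat x)-V(\cdot,\hat x')$ takes values in an interval $I$, then the corresponding left sides of~\eqref{eq:riccati_nl} differ by an element of $\eta I$, for every $x_+$. Hence $\delta(F(\hat x,y),F(\hat x',y))\le\eta\,\delta(\hat x,\hat x')$, and iteration completes the proof.
\end{proof}

\subsubsection*{Smooth Costs}

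For smooth observers that contract in the Euclidean norm, the exact penalty can be replaced by a Huber-type cost. The tool is the regularization of Lasry and Lions~\cite{Lasry1986}.

\begin{Proposition}\label{prop:smooth}
Let~\eqref{eq:penalty_nl} and~\eqref{eq:lip_nl} hold with $c\ge0$ and $V(x,\hat x)=V(x-\hat x)$ for a norm $V$. Assume that $\nabla_xF$ and $\nabla_xc$ are Lipschitz in $x$, uniformly in $y$, and that $\|\nabla_xF\|_2\le r<\sqrt\eta$. Define
\begin{gather*}
V_\varepsilon(e):=\min_z\ V(e-z)+\frac{|z|^2}{2\varepsilon},\qquad
T(x,x_+,y):=V_\varepsilon(x_+-F(x,y))+c(x,y),\\
\ell_\varepsilon(x,x_+,y):=\max_d\ T(x+d,x_+,y)-\frac{\eta|d|^2}{2\varepsilon}.
\end{gather*}
For small $\varepsilon>0$, the pair $(V_\varepsilon,\ell_\varepsilon)$ is differentiable in the states and matches the observer with an exact arrival cost. Moreover, $T\le\ell_\varepsilon\le\kappa T$ for some $\kappa$, and $\ell_\varepsilon$ is convex in $(x,x_+)$ if $\ell$ is.
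\end{Proposition}

\begin{proof}
We have $T=\min_z\ell(x,x_+-z,y)+|z|^2/(2\varepsilon)$. So $T$ inherits~\eqref{eq:lip_nl}, and it is convex if $\ell$ is. In that case $\ell_\varepsilon$ is a maximum of convex functions.

The gradient of $V_\varepsilon$ is $1/\varepsilon$-Lipschitz and bounded independently of $\varepsilon$. Thus $\nabla_xT$ has Lipschitz constant $r^2/\varepsilon+O(1)$ in $x$. For small $\varepsilon$ this is at most $\theta\eta/\varepsilon$ with $\theta<1$. The maximization over $d$ is then strongly concave, and $\ell_\varepsilon$ is differentiable. Since $T\ge0$, we have $|\nabla_xT|^2\le2\theta\eta T/\varepsilon$, and so
\[
T\le\ell_\varepsilon\le T+\frac{\varepsilon|\nabla_xT|^2}{2\eta(1-\theta)}\le\frac{T}{1-\theta}.
\]
Omitting the arguments $x_+$ and $y$, we also have
\[
\min_x\ \frac{\eta|x-x'|^2}{2\varepsilon}+\ell_\varepsilon(x)=T(x').
\]
Indeed, the choice $d=x'-x$ gives ``$\ge$'', and this $d$ is the maximizer when $x=x'-\varepsilon\nabla_xT(x')/\eta$. Consequently,
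\[
\min_x\ \eta V_\varepsilon(x-\hat x)+\ell_\varepsilon(x)=\min_{x'}\ \eta V(x'-\hat x)+T(x')=T(\hat x),
\]
which is~\eqref{eq:riccati_nl}.
\end{proof}

For a stable linear observer and $\eta=1$, choose coordinates in which it contracts, take $V=|\cdot|$, and let $c$ be a small multiple of the Huber function of $y-Cx$. Then $V_\varepsilon$ and $\ell_\varepsilon$ are positive-definite quadratic forms near the origin, as are the costs of~\cite{Zanon2020}.

\section{Constrained Moving Horizon Estimation}\label{sec:constraints}

Matching is useful because constraints can then be added. We minimize $J_N$ subject to arbitrary constraints on the states and noises in the window, using a cost constructed in Theorem~\ref{thm:main}, \ref{thm:siso} or~\ref{thm:nonlinear}. Each has the form~\eqref{eq:penalty_nl}, with $V$ a metric and $c\ge0$.

\begin{Lemma}\label{lem:constraints}
Let $x^\star$ solve the constrained problem. If the observer trajectory $\hat x_0,\dots,\hat x_N$ is feasible, then $x_N^\star=\hat x_N$. If the true trajectory $x^\circ$ is feasible, then $V(x_N^\star,x_N^\circ)\le2J_N(x^\circ)$.
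\end{Lemma}

\begin{proof}
Iterating~\eqref{eq:riccati_nl} gives $W_N(x)=V(x,\hat x_N)+J_N(\hat x_0,\dots,\hat x_N)$. The observer trajectory is therefore an unconstrained minimizer, and every unconstrained minimizer ends at $\hat x_N$. This proves the first claim. The same identity shows that every trajectory satisfies $V(x_N,\hat x_N)\le J_N(x)$. Apply this to $x^\star$ and $x^\circ$, and use $J_N(x^\star)\le J_N(x^\circ)$ and the triangle inequality.
\end{proof}

In a moving window $[t-N,t]$, let the prior be the state $\hat x_{t-N}$ of the observer running in parallel. Since $V(x^\circ_{t-N},\hat x_{t-N})\le J_{t-N}(x^\circ)$, a feasible true trajectory gives
\[
V(x_t^\star,x_t^\circ)\le2\eta^tV(x_0^\circ,\hat x_0)+2\sum_{k=0}^{t-1}\eta^{t-1-k}\ell(x_k^\circ,x_{k+1}^\circ,y_k).
\]
For $\eta<1$, the constrained estimator is thus robustly exponentially stable, with constants independent of $N$.

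\section{Practical Implementation}\label{sec:examples}

For an injection of the form~\eqref{eq:sat}, the design has three steps:
\begin{enumerate}
\item compute $G$ from~\eqref{eq:G} and check that $\rho(G)<1$;
\item set $\tau^\top=\mathbf 1^\top(I-G)^{-1}$ and build $V$ as in Lemma~\ref{lem:norm};
\item use the stage cost~\eqref{eq:lp}, keeping $s$ as a decision variable at each stage.
\end{enumerate}
With polyhedral constraints, the resulting MHE is a linear program whose size is linear in $N$.

\subsubsection*{Saturated Kalman Filter}

In Example~\ref{ex:scalar} we have $M=0.9$ and $G=10\,l$, which gives the threshold $l<0.1$. Let $l$ be the steady-state Kalman gain for independent noises with variances $Q>0$ and $1$. Then $l=0.9P/(P+1)$ and $Q=P-0.81P/(P+1)$, so $l<0.1$ is equivalent to $P<1/8$, that is, $Q<0.035$. For any larger $Q$, no convex cost matches the saturated Kalman filter, although Theorem~\ref{thm:nonlinear} supplies a nonconvex one.

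For a general weight $\eta>0.9$ we find $G=l/(\eta-0.9)$. Convex matching is thus recovered exactly when $\eta>0.9+l$. For $l\ge0.1$, this means that old data must count more than new data.

Theorem~\ref{thm:siso} covers smooth variants. With $\eta=1$, the injection $l\tanh\nu$ has $\gamma=10\,l$, and the redescending injection $l\nu/(1+\nu^2)$ has $\gamma=12.5\,l$.

\subsubsection*{How Much Can Outliers Be Attenuated?}

Let $n_y=1$, $\eta=1$ and $\rho(A-L_0C)<1$. The injection
\[
L(\nu)=L_0\big(\theta\nu+(1-\theta)\sat(\nu)\big),\qquad 0\le\theta<1,
\]
scales the incremental gain by $\theta$ for large innovations. Suppose that $A$ has an eigenvalue $z_0$ with $|z_0|\ge1$, as is typical in tracking problems. If $G$ is finite, then $M=A-\theta L_0C$ is stable, and
\[
1-\theta C(z_0I-M)^{-1}L_0=\frac{\det(z_0I-A)}{\det(z_0I-M)}=0 .
\]
Hence $\theta\sum_k|CM^kL_0|\ge1$ and $G\ge(1-\theta)/\theta$. By Theorem~\ref{thm:main}, convex matching requires $\theta>1/2$ if the observer is injective or the arrival cost is exact. On such a plant, the gain applied to outliers cannot even be halved.

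The bound is sharp: for the random walk $A=C=1$ with $0<L_0<1$, we have $G=(1-\theta)/\theta$. For instance, $L_0=0.5$ and $\theta=0.6$ give the observer $\hat x_+=\hat x+0.3\nu+0.2\sat(\nu)$. It is matched for every horizon by
\[
V(e)=|e|,\qquad \ell(w,v)=\min_{|s|\le1}\ |w-0.3v-0.2s|+0.2\,|v-s|+0.1\,|v| .
\]

\section{Conclusions}\label{sec:conclusions}

For linear observers, stability suffices for convex matching. For observers with saturations and a stable linearization, convex matching with an exact arrival cost is equivalent to an $\ell_1$ small-gain condition. If the observer is injective, giving up the exact arrival cost does not relax this condition. Without convexity, and under Lipschitz assumptions, incremental exponential stability characterizes matching by discounted costs with an exact norm-like arrival cost.

Several cases remain open: the boundary $\gamma=1$ in Theorem~\ref{thm:siso}, noninjective observers with inexact arrival costs, and plants augmented with noise models. For injections outside the two classes treated here, Lemma~\ref{lem:multipliers} gives a necessary condition but no explicit criterion.

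\end{document}
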